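\documentclass[journal]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{{\mathbb E}}
\allowdisplaybreaks

\title{Final Iteration Convergence Bound of Q-Learning: Exponential Moment Approach}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Q-learning is a basic algorithm of reinforcement learning. Lee bounded the expected error of its final iterate, for i.i.d.\ observations and any constant step-size in $(0,1)$, by enclosing the iterates between two comparison systems. The simplest alternative we know of splits off an averaged noise process and estimates the two parts separately. This paper proves Lee's theorem without decomposing the error. One induction bounds the exponential moment of each coordinate, and its step consists of a scalar Taylor estimate followed by H\"older's inequality. No auxiliary process, smoothed norm, matrix, or martingale sum is needed. The resulting bound is also stronger: it keeps the decay rate, drops the slower transient term, and has a constant error term that does not depend on the sampling distribution.
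\end{abstract}
\begin{IEEEkeywords}
Reinforcement learning, Q-learning, exponential moment, convergence, finite-time analysis
\end{IEEEkeywords}

\section{Introduction}

Q-learning~\cite{watkins} estimates the optimal Q-function $Q^*$ of an unknown Markov decision process by correcting one entry of a table $Q_k$ after each observed transition. Its asymptotic convergence is classical~\cite{tsitsiklis}. Finite-time bounds face a mismatch: the expected update contracts in the maximum norm, whereas noise is most easily averaged in the Euclidean norm.

Lee~\cite{lee-final} resolved this mismatch with the switching system model of~\cite{lee-hu-he}. His main result~\cite[Theorem~2]{lee-final} states that, for all $k\ge0$,
\begin{align}
\E[\|Q_k-Q^*\|_\infty]\le{}&\frac{9d_{\max}n\,\alpha^{1/2}}{d_{\min}^{3/2}(1-\gamma)^{5/2}}+\frac{2n^{3/2}}{1-\gamma}\rho^k\nonumber\\
&+\frac{4\alpha\gamma d_{\max}n^{2/3}}{1-\gamma}k\rho^{k-1}.\label{eq:lee}
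\end{align}
Here $n$ counts the state-action pairs, $d_{\min}$ and $d_{\max}$ are their extreme sampling probabilities, $\gamma$ is the discount factor, $\alpha\in(0,1)$ is the step-size, and $\rho=1-\alpha d_{\min}(1-\gamma)$.\footnote{The exponent $2/3$ is quoted as printed, although the derivation in~\cite{lee-final} produces $3/2$. Both versions follow from~\eqref{eq:main}.}

The goal of this paper is a simpler proof of~\eqref{eq:lee}. Under the same assumptions, we derive the stronger bound
\begin{align}
\E[\|Q_k-Q^*\|_\infty]\le\frac{4\sqrt{\alpha\ln(2n)}}{(1-\gamma)^2}+\frac{2}{1-\gamma}\rho^k.\label{eq:main}
\end{align}

The idea is to follow one coordinate of the error at a time. In conditional mean, its next value is at most $1-\theta$ times its current value plus $\theta\gamma$ times the largest error, where $\theta$ is $\alpha$ times its sampling probability. After exponentiation these two weights become the exponents in H\"older's inequality, and their sum is at most $\rho$. Passing from one coordinate to the largest one costs a factor $2n$. Such a factor would destroy the contraction of a second moment, but it only adds $\ln(2n)$ to the logarithm of an exponential moment.

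\paragraph*{Related Works}
Many finite-time analyses isolate the noise in an auxiliary linear process. This is the role of the lower comparison system in~\cite{lee-final}, and of the reference systems in the more recent~\cite{lee-direct,lee-sign}. The leanest version subtracts a running average of the noise from the iterate. That device goes back at least to~\cite{tsitsiklis}, and it underlies the sandwich argument of Wainwright~\cite{wainwright}, the bounds of Bravo and Cominetti~\cite{bravo}, and the elementary analysis of Chandak~\cite{chandak}. We regard it as the simplest earlier route to~\eqref{eq:lee}, and compare with it in Section~\ref{sec:comparison}. A second approach smooths the norm by a generalized Moreau envelope~\cite{chen-lyapunov,chen-survey}.

The tools used here are standard. Drift estimates for exponential moments go back at least to Hajek~\cite{hajek}. Bounding a maximum by a sum of exponentials is a textbook step~\cite[Section~2.5]{blm}, and two-sided exponential potentials are familiar from load balancing~\cite{ptw}. Closest in technique are~\cite{chen-concentration}, which bounds the moment generating function of a Moreau envelope, and~\cite{cheng}, which studies the drift of a log-sum-exp of signed coordinate errors in quantile temporal-difference learning. Our contribution is the observation that H\"older's inequality closes a recursion on the coordinatewise moments of Q-learning itself, at exactly the rate $\rho$. We do not know of an earlier proof of this form.

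\section{Preliminaries}

\subsection{Notation}
For a vector $x$, we write $x(i)$ for its entries and $\|x\|_\infty:=\max_i|x(i)|$. We use $1+t\le e^t$ for all real $t$, and $e^t\le1+t+t^2$ for $|t|\le1$. H\"older's inequality is used in the form
\begin{align}
\E[U^aV^b]\le\E[U]^a\,\E[V]^b\label{eq:holder}
\end{align}
for positive random variables $U,V$ and constants $a,b\ge0$ with $a+b\le1$. The remaining weight $1-a-b$ is carried by the constant $1$.

\subsection{Markov decision problem}
Let $\mathcal S$ and $\mathcal A$ be finite sets of states and actions, let $n:=|\mathcal S\times\mathcal A|$, and let $\gamma\in[0,1)$. A state-action pair is denoted by a single letter $i=(s,a)$. From the pair $i$, the process moves to $s'$ with probability $P(i,s')$ and earns the reward $r(i,s')$. The optimal Q-function $Q^*(i)$ is the largest expected discounted return that can be achieved from $i$. It satisfies the Bellman equation
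\begin{align}
Q^*(i)=\sum_{s'\in\mathcal S}P(i,s')\Big(r(i,s')+\gamma\max_{u\in\mathcal A}Q^*(s',u)\Big).\label{eq:bellman}
\end{align}

\subsection{Assumptions and definitions}
The setting is that of~\cite{lee-final}. The samples $(i_k,s_k')$, $k\ge0$, are i.i.d.\ and independent of $Q_0$, with $i_k\sim d$ and $s_k'\sim P(i_k,\cdot)$. Q-learning sets
\begin{align*}
Q_{k+1}(i_k)&=Q_k(i_k)+\alpha\delta_k,\\
\delta_k&:=r(i_k,s_k')+\gamma\max_{u\in\mathcal A}Q_k(s_k',u)-Q_k(i_k),
\end{align*}
and leaves the other entries unchanged. Let $\mathcal F_k$ be the $\sigma$-field generated by $Q_0$ and the samples before time $k$.

\begin{assumption}\label{as:main}
We have $d(i)>0$ for every pair $i$, $\alpha\in(0,1)$, $|r(i,s')|\le1$ for all $i$ and $s'$, and $\|Q_0\|_\infty\le1$.
\end{assumption}

\begin{definition}
Put $d_{\min}:=\min_id(i)$, $d_{\max}:=\max_id(i)$, $x_k:=Q_k-Q^*$, and
\[
\rho:=1-\alpha d_{\min}(1-\gamma),\qquad B:=\frac{2}{1-\gamma}.
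\]
\end{definition}

Only two facts about the algorithm are needed. Both are well known (see~\cite{gosavi} for the first), and we include their proofs.

\begin{lemma}\label{lem:basic}
For every $k\ge0$ and every pair $i$,
\begin{enumerate}
\item $|\delta_k|\le B$ and $\|x_k\|_\infty\le B$;
\item $\big|\E[\delta_k\mid\mathcal F_k,i_k=i]+x_k(i)\big|\le\gamma\|x_k\|_\infty$.
\end{enumerate}
\end{lemma}
\begin{proof}
If $\|Q_k\|_\infty\le B/2$, then the target $Q_k(i_k)+\delta_k$ has modulus at most $1+\gamma B/2=B/2$. The new entry is a convex combination of the old entry and the target, so these bounds hold for all $k$. Together with $\|Q^*\|_\infty\le\sum_{j\ge0}\gamma^j=B/2$, this proves the first statement.

By~\eqref{eq:bellman}, the expression inside the modulus in the second statement equals
\[
\gamma\sum_{s'}P(i,s')\Big(\max_uQ_k(s',u)-\max_uQ^*(s',u)\Big),
\]
and each difference of maxima has modulus at most $\|x_k\|_\infty$.
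\end{proof}

\section{Finite-time Analysis of Q-learning from Exponential Moments}

\subsection{Exponential moment of one coordinate}
The following induction carries the whole argument. For the main theorem, the reader may take $L=\ln(2n)$.

\begin{proposition}\label{prop:moment}
Suppose $\ln(2n)\le L\le1/\alpha$, and let
\[
\lambda:=\frac1B\sqrt{\frac L\alpha},\qquad c_k:=\lambda B\rho^k+\frac{2L}{1-\gamma}.
\]
Then, for every $k\ge0$, every pair $i$, and both signs,
\begin{align}
\E[e^{\pm\lambda x_k(i)}]&\le e^{c_k-L},\label{eq:coordinate}\\
\E[e^{\lambda\|x_k\|_\infty}]&\le2n\,e^{c_k-L}\le e^{c_k}.\label{eq:norm}
\end{align}
\end{proposition}
\begin{proof}
For each $k$, summing~\eqref{eq:coordinate} over the $2n$ choices of pair and sign gives~\eqref{eq:norm}. For $k=0$, \eqref{eq:coordinate} holds because $\lambda|x_0(i)|\le\lambda B\le c_0-L$.

Assume both bounds at time $k$. Fix a pair $i$ and a sign, and write $y_k:=\pm\lambda x_k(i)$ and $\theta:=\alpha d(i)\in(0,1)$. The increment $y_{k+1}-y_k$ is zero unless $i_k=i$, which has conditional probability $d(i)$. In that case it equals $\pm\lambda\alpha\delta_k$. By Lemma~\ref{lem:basic}, its square is then at most $\alpha L\le1$, and its conditional mean is at most $\alpha(\gamma\lambda\|x_k\|_\infty-y_k)$. Hence $e^t\le1+t+t^2$ gives
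\begin{align}
\E[e^{y_{k+1}-y_k}\mid\mathcal F_k]&\le1+\theta(\gamma\lambda\|x_k\|_\infty-y_k+L)\nonumber\\
&\le e^{\theta(\gamma\lambda\|x_k\|_\infty-y_k+L)}.\label{eq:step}
\end{align}
Multiply by $e^{y_k}$, take expectations, and apply~\eqref{eq:holder} with~\eqref{eq:coordinate} and~\eqref{eq:norm}:
\begin{align*}
\ln\E[e^{y_{k+1}}]&\le\theta L+\ln\E\big[(e^{y_k})^{1-\theta}(e^{\lambda\|x_k\|_\infty})^{\theta\gamma}\big]\\
&\le\theta L+(1-\theta)(c_k-L)+\theta\gamma c_k\\
&=c_k-L-\theta(1-\gamma)\lambda B\rho^k\\
&\le c_{k+1}-L,
\end{align*}
where the last line uses $\theta(1-\gamma)\ge1-\rho$. This is~\eqref{eq:coordinate} at time $k+1$.
\end{proof}

\subsection{Analysis of the final iterate}

\begin{theorem}[Convergence]\label{thm:main}
Under Assumption~\ref{as:main}, the bounds~\eqref{eq:main} and~\eqref{eq:lee} hold for all $k\ge0$.
\end{theorem}
\begin{proof}
Let $L=\ln(2n)$. If $\alpha L>1$, then~\eqref{eq:main} follows from $\|x_k\|_\infty\le B$. Otherwise, Jensen's inequality and~\eqref{eq:norm} give
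\[
\E[\|x_k\|_\infty]\le\frac{c_k}{\lambda}=\frac{2B\sqrt{\alpha L}}{1-\gamma}+B\rho^k,
\]
which is~\eqref{eq:main}. Since $\ln(2n)\le n\le1/d_{\min}$ and $nd_{\max}\ge1$, the two terms of~\eqref{eq:main} are at most the first two terms of~\eqref{eq:lee}, respectively. The third term of~\eqref{eq:lee} is nonnegative.
\end{proof}

The proof of Lee's theorem is now complete. We record two by-products.

\begin{corollary}\label{cor:tail}
For each $k\ge0$ and $\eta\in(0,1)$, with probability at least $1-\eta$,
\[
\|Q_k-Q^*\|_\infty\le\frac{4\sqrt{\alpha\ln(2n/\eta)}}{(1-\gamma)^2}+\frac{2}{1-\gamma}\rho^k.
\]
\end{corollary}
\begin{proof}
Let $L=\ln(2n/\eta)$. The case $\alpha L>1$ is again trivial. Otherwise, Markov's inequality and~\eqref{eq:norm} give ${\mathbb P}[\lambda\|x_k\|_\infty>c_k]\le2ne^{-L}=\eta$.
\end{proof}

\begin{remark}
The induction also handles history-dependent behavior policies, such as the $\varepsilon$-greedy policy with i.i.d.\ states, which~\cite{lee-final} excludes. Suppose that, given $\mathcal F_k$, the pair $i$ is sampled with probability $d_k(i)\ge d_{\min}>0$, and that the next state is then drawn from $P(i,\cdot)$. Lemma~\ref{lem:basic} is unchanged, and~\eqref{eq:step} holds with $\theta=\alpha d_k(i)$. Put $\kappa:=1-d_{\min}(1-\gamma)$. Since $\lambda\|x_k\|_\infty-y_k+L\ge0$ and $d_{\min}\le d_k(i)\le1$,
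\[
d_k(i)(\gamma\lambda\|x_k\|_\infty-y_k+L)\le\kappa\lambda\|x_k\|_\infty-y_k+L.
\]
Thus~\eqref{eq:step} holds with the constants $(\alpha,\kappa)$ in place of $(\theta,\gamma)$, and $\alpha(1-\kappa)=1-\rho$. The same induction with $c_k=\lambda B\rho^k+2L/(1-\kappa)$ yields~\eqref{eq:main} with its first term divided by $d_{\min}$.
\end{remark}

\section{Comparative analysis}\label{sec:comparison}

\begin{table}[t]
\caption{Structure of several proofs. The last column counts the estimates propagated in time, apart from boundedness of the iterates}
\label{tab:comparison}
\centering
{\footnotesize
\begin{tabular}{p{0.33\columnwidth}p{0.37\columnwidth}c}
\hline
Method & Auxiliary objects & Estimates\\
\hline
This paper & none & 1\\
Comparison systems~\cite{lee-final} & lower and upper systems, autocorrelation matrix & 4\\
Reference system~\cite{lee-direct} & linearizing policies, reference system & 2\\
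Noise averaging~\cite{chandak} & averaged noise, shifted iterate & 2\\
Moreau envelope~\cite{chen-survey} (small step-sizes) & smoothed norm and its gradient & 1\\
\hline
\end{tabular}}
\end{table}

Table~\ref{tab:comparison} lists what each approach has to construct. The proof in~\cite{lee-final} propagates two order relations, an autocorrelation matrix, and the gap between the comparison systems. The Moreau envelope approach propagates one quantity, but must first establish the smoothness, norm equivalence, and negative drift of the envelope. The bounds in~\cite{chen-lyapunov,chen-survey} also restrict the step-size and decay more slowly than $\rho^k$, so they do not contain~\eqref{eq:lee}.

The closest competitor is noise averaging~\cite{wainwright,chandak}. Those papers do not state~\eqref{eq:lee}, but their method can be specialized to the present setting. Starting from Lemma~\ref{lem:basic}, it proceeds as follows:
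\begin{enumerate}
\item write the asynchronous update in terms of a contractive mean map and a noise vector $w_k$, and bound the noise;
\item introduce the process $\xi_{k+1}=(1-\alpha)\xi_k+\alpha w_k$, and bound it by passing to the Euclidean norm and using martingale orthogonality;
\item derive and solve a second recursion for $\|x_k-\xi_k\|_\infty$, driven by $\|\xi_k\|_\infty$, and recombine the two parts.
\end{enumerate}
Proposition~\ref{prop:moment} replaces these three stages by one scalar computation on the update as the algorithm performs it. The same computation gives the tail bound, for which noise averaging needs a separate concentration inequality. In return, our proof uses bounded increments and the coordinate structure of the maximum norm, while~\cite{chandak} allows arbitrary norms and unbounded iterates.

The sampling distribution is absent from the constant term of~\eqref{eq:main} because, in each step, the gain $\theta(1-\gamma)c_k$ and the loss $2\theta L$ carry the same factor $\theta$. As shown in the Appendix, this leads to the sample complexity
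\[
\tilde{\mathcal O}\left(\frac{1}{\varepsilon^2d_{\min}(1-\gamma)^5}\right),
\]
where $\tilde{\mathcal O}$ hides logarithmic factors. The one reported in~\cite{lee-final} is $\tilde{\mathcal O}\big(\gamma^2d_{\max}^2n^2\varepsilon^{-2}d_{\min}^{-4}(1-\gamma)^{-6}\big)$. We do not claim our order as new. It is the leading term obtained in~\cite{li-async} for Markovian observations, and longer, variance-sensitive arguments improve $(1-\gamma)^{-5}$ to $(1-\gamma)^{-4}$~\cite{li-tight,peng}.

\section{Conclusion}
We have proved the final iterate bound of~\cite{lee-final}, in a stronger form and for every step-size in $(0,1)$, by one induction on coordinatewise exponential moments. The argument uses only boundedness of the temporal-difference error and the contraction property of the Bellman equation. It would be of interest to find equally short proofs for Markovian observations and for the sharp dependence on $1-\gamma$.

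\section{Appendix}
Let $\varepsilon\in(0,1]$, and choose $\alpha=\varepsilon^2(1-\gamma)^4/(64\ln(2n))$, which lies in $(0,1)$. The first term of~\eqref{eq:main} then equals $\varepsilon/2$. Since $\rho^k\le e^{-k\alpha d_{\min}(1-\gamma)}$, the second term is at most $\varepsilon/2$ as soon as
\[
k\ge\frac{64\ln(2n)}{\varepsilon^2d_{\min}(1-\gamma)^5}\ln\left(\frac{4}{\varepsilon(1-\gamma)}\right).
\]
For all such $k$, we obtain $\E[\|Q_k-Q^*\|_\infty]\le\varepsilon$.

\end{document}
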